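# Template-Free Identification of Stable Nonlinear Systems by Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a vector field on $\mathbb R^n$ with a known Lipschitz bound, given only that the trajectories starting in a compact set $\Omega$ stay in a known box and tend to the origin. No form of Lyapunov function, decay rate or stability margin is assumed. For a small resolution $\theta$, we construct a polyhedral cone of kernel models, each of which converges to the origin from almost every initial state. A network flow problem of size $O(\theta^{-3n})$ selects a model whose error on $\Omega$ is at most twice the uncertainty left by the data, plus $O(\theta)$. An explicit correction then makes this model globally asymptotically stable. It leaves unchanged the entire trajectory of every initial state in $\Omega$ outside a set of volume $\theta^p$, for any prescribed $p$. For Hölder systems sampled on a regular grid with Gaussian noise, and for fixed $n$, the method runs in polynomial time and attains the minimax uniform rate outside this set. Finally, for $n\ge2$, no convex formulation whose loss bounds the error can both exclude spurious equilibria and fit all stable systems.

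## 1 Introduction

A model used for simulation or motion generation should inherit the stability of the system it describes. A small fitting error does not ensure this, since a very accurate estimate of a weakly damped system can have spurious attractors. Khosravi and Smith [1] therefore posed the problem of identifying a vector field $f$ when a given set is known to lie in the region of attraction (ROA) of the origin. They assume in addition that a quadratic function $x^{\mathsf T}Px$ certifies this knowledge, and obtain a convex program in $P$ and $g=Pf$.

Other methods also restrict the certificate to a template. In [2], a Gaussian mixture is fitted under a fixed quadratic Lyapunov function. In [3], [4], convex programs are derived from contraction conditions. Such templates exclude stable systems regardless of the amount of data. More expressive certificates are learned in [5]–[7], at the price of non-convex training. For hyperbolic equilibria, invertible networks are shown in [8] to be universal approximators of Lyapunov functions, without a bound on their size. In [9], global optimality is obtained by mixed-integer programming. In [10], all systems compatible with the data are certified at once, which requires a stability margin exceeding the uncertainty. To our knowledge, no earlier method is tractable, always returns a stable model, and is provably accurate uniformly over the systems that satisfy the ROA prior.

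In this paper, we give such a method for Lipschitz systems of fixed dimension whose trajectories from $\Omega$ stay in a known box. The matrix $P$ of [1] is replaced by a scalar function $\rho$, and both $\rho$ and $g$ are generated by a flow on a graph. Linear inequalities at the nodes imply that $g/\rho$ converges from almost every state. Conversely, every system satisfying the prior yields a feasible flow of polynomial size, however slowly it converges. The resulting model supplies its own Lyapunov function, through which we obtain global asymptotic stability. Accuracy is given up only for a set of initial states of arbitrarily small volume. This is the main result, Theorem 5. We then bound the error accumulated along the trajectories of $g/\rho$, show that the convex step cannot guarantee convergence from every state when $n\ge2$, and establish minimax optimality for regular designs.

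Several ingredients are known. The density criterion and its convexity in $(\rho,\rho f)$ are due to Rantzer [11]; see also [12]. Linear programs for almost everywhere stabilization of discretized dynamics appear in [13], and graph approximations of flows in [14]. Smoothing a density and its flux with the same kernel is standard in optimal transport [15]. A related divergence argument gives almost everywhere convergence of autonomous generative flows in [16]. Lyapunov functions of the form $\|\Phi(x)\|^2$, with $\Phi$ a diffeomorphism, are used in [6], [8], and gradient corrections in [5]. What is new is a finite construction with an exact continuous-time guarantee, whose size and error do not depend on any measure of the stability of the unknown system.

## 2 Notations and Preliminaries

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, the Jacobian $\mathrm D$, and Lebesgue measure $\operatorname{vol}$. Let $\mathcal X:=[-1,1]^n$ and $M:=2\sqrt n$. A function given on $\mathcal X$ is extended to $\mathbb R^n$ through the nearest-point projection, which preserves its Lipschitz constant.

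Fix $p\ge1$. The *resolution* $\theta$ is the reciprocal of an integer. Put
$$
q:=4n+p+12,\qquad \sigma:=\frac{\theta}{\sqrt{2q\log(1/\theta)}},\qquad k(x):=\exp\Big(-\frac{\|x\|^2}{2\sigma^2}\Big),
$$
so that $k(x)\le\theta^q$ for $\|x\|\ge\theta$. Let $\mathcal B$ be the closed ball of radius $r:=\sigma\sqrt{2n}$ about the origin.

The set of *nodes* is $\mathcal Z:=\theta^2\mathbb Z^n\cap\mathcal X$, and $|\mathcal Z|\le3^n\theta^{-2n}$. For $x\in\mathcal X$, the nearest node is denoted by $[x]$, with ties broken lexicographically. Thus $\|x-[x]\|\le\sqrt n\,\theta^2/2$.

Throughout, $\theta$ is below a threshold depending only on $n$ and $p$, and $C$ denotes constants depending only on $n$ and $p$. We use without comment that $\sigma/\theta\to0$ and $\sigma/\theta^2\to\infty$ as $\theta\to0$.

## 3 Problem Statement

Let $\Omega\subseteq\mathcal X$ be a known compact set with non-empty interior and $0\in\Omega$. Let $\mathcal S$ be the class of $1$-Lipschitz vector fields $f:\mathcal X\to\mathbb R^n$ with $f(0)=0$ such that, for each $x_0\in\Omega$, the solution $x(t;x_0)$ of $\dot x=f(x)$ stays in $\mathcal X$ and tends to $0$. Other Lipschitz bounds and cubes are covered by rescaling. The prior knowledge is $f\in\mathcal S$. We assume that the set $\mathcal Z_\Omega:=\{[x]:x\in\Omega\}\setminus\{0\}$ is available and non-empty.

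The data are summarized by a *band* $(\tilde f,b)$. Here $\tilde f$ is an arbitrary unconstrained estimate, and $b:\mathcal X\to[0,\infty)$ is a $1$-Lipschitz error bound. The band *contains* $f$ if
$$
\|f(z)-\tilde f(z)\|\le b(z)\qquad\text{for all }z\in\mathcal Z .
$$
For example, suppose that samples $(x_i,y_i)$ are taken along trajectories, and that $\|y_i-f(x_i)\|\le\varepsilon$. As in set membership identification [17], one can set $\tilde f(x)=y_i$ and $b(x)=\varepsilon+\|x-x_i\|$, where $x_i$ is the sample nearest to $x$.

**Problem.** Given $\Omega$ and a band, compute a model at a cost polynomial in $1/\theta$. The model must have $\Omega$ in its ROA for every band. If the band contains the true system $f\in\mathcal S$, the error along the trajectories of the model should be of order $b+\theta$.

We meet the accuracy requirement for all initial states in $\Omega$ outside a set of volume $\theta^p$. The stability requirement is met without exception.

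## 4 Main Results: Identification Method

### 4.1 From Stability to Finitely Many Linear Constraints

Let $\mathcal E$ be the set of ordered pairs $e=(z_e,z_e')$ of distinct nodes with $z_e\ne0$ and $\|z'_e-z_e\|\le M\theta$. Then $|\mathcal E|\le C\theta^{-3n}$. To each edge we attach a velocity and an averaged kernel section,
$$
v_e:=\frac{z_e'-z_e}{\theta},\qquad k_e(x):=\int_0^1k(x-z_e-\lambda\theta v_e)\,d\lambda .
$$
We have $\|v_e\|\le M$, and the fundamental theorem of calculus gives
$$
\theta\operatorname{div}(k_ev_e)(x)=k(x-z_e)-k(x-z'_e).\tag{1}
$$

**Definition 1.** For $w\in\mathbb R^{\mathcal E}$, let $m_z(w)$ be the total weight of the edges leaving $z$ minus that of the edges entering $z$. The *flow cone* is
$$
\mathcal W:=\{w\ge0,\ w\neq0\ :\ m_z(w)\ge0\text{ for all }z\in\mathcal Z\setminus\{0\}\}.
$$
For $w\in\mathcal W$, put $W:=\sum_ew_e$, $w_0:=\theta^{-2}W$ and $a:=\sum_ew_ek_e(0)v_e$. The *model* of $w$ is $F=F_w:=g/\rho$, where
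$$
\rho(x):=\sum_ew_ek_e(x)+w_0k(x),\qquad g(x):=\sum_ew_ek_e(x)v_e-k(x)(w_0x+a).\tag{2}
$$

The cone does not depend on the data, and $\rho$ and $g$ are linear in $w$.

The model is a local average of velocities. Let $\mu$ be the measure that spreads mass $w_e$ uniformly over each segment $[z_e,z_e']$ and places a separate atom of mass $w_0$ at the origin. Give a point $y$ of segment $e$ the velocity $v=v_e$, and give the atom the velocity $v=-x-a/w_0$. Write $\mathbb P_x$ and $\mathbb E_x$ for probability and expectation under $k(x-y)\,d\mu/\rho(x)$. Then
$$
F(x)=\mathbb E_x[v],\qquad \|a\|\le MW,\qquad\|F(x)\|\le M+\|x\|.\tag{3}
$$
Hence $F$ is real analytic, and its flow $\phi_t$ exists for all $t\in\mathbb R$.

**Theorem 1.** *For every $w\in\mathcal W$, the following hold.*

*(i) $F(0)=0$, and $x^{\mathsf T}F(x)\le-\frac14\|x\|^2$ for $\|x\|\le2r$.*

*(ii) For $x\notin\mathcal B$, we have $\theta\operatorname{div}g(x)>\sum_{z\ne0}m_z(w)k(x-z)\ge0$.*

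*(iii) For every Borel function $\psi\ge0$ that vanishes on $\mathcal B$,*
$$
\int_{\mathbb R^n\setminus\mathcal B}\operatorname{div}g(x)\int_0^\infty\psi(\phi_t(x))\,dt\,dx\le\int_{\mathbb R^n}\psi\rho\,dx .\tag{4}
$$

*In particular, the origin is locally exponentially stable for $F$ and attracts almost every point of $\mathbb R^n$.*

*Proof.* (i) Let $\|x\|\le2r$, and put $\alpha:=\|x\|/\sigma\le\sqrt{8n}$ and $\beta:=\|y\|/\sigma$. The identity
$$
k(x-y)=k(x)k(y)\exp(x^{\mathsf T}y/\sigma^2)\tag{5}
$$
gives, for every $y$,
$$
|k(x-y)-k(x)k(y)|\le k(x)\,\alpha\beta\exp(\alpha\beta-\beta^2/2)\le C\alpha k(x).
$$
In particular, $k(x-y)\le Ck(x)$. Averaging over the segments, we obtain
$$
\|g(x)+w_0k(x)x\|=\Big\|\sum_ew_e\big(k_e(x)-k_e(0)k(x)\big)v_e\Big\|\le\frac{CW}{\sigma}k(x)\|x\|\le\tfrac12w_0k(x)\|x\|,
$$
and $\rho(x)\le(CW+w_0)k(x)\le2w_0k(x)$. These two bounds prove (i). It follows that $\mathcal B$ is forward invariant and lies in the ROA.

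(ii) Now let $\alpha=\|x\|/\sigma\ge\sqrt{2n}$, so that $\alpha^2-n\ge\alpha/2$. Then
$$
\operatorname{div}\big(-k(x)(w_0x+a)\big)=k(x)\Big(w_0(\alpha^2-n)+\frac{a^{\mathsf T}x}{\sigma^2}\Big)\ge\alpha Wk(x)\Big(\frac1{2\theta^2}-\frac M\sigma\Big)\ge\frac{2W}{\theta}k(x).
$$
By (1), the remaining part of $g$ has divergence $\theta^{-1}\sum_zm_z(w)k(x-z)$. Since $m_0(w)\ge-W$, claim (ii) follows.

(iii) Let $J_t:=\det\mathrm D\phi_t>0$. By Liouville's formula,
$$
\frac{d}{dt}\big[\rho(\phi_t(y))J_t(y)\big]=\operatorname{div}g(\phi_t(y))\,J_t(y).
$$
If $y\notin\mathcal B$, its backward trajectory avoids $\mathcal B$, so $\operatorname{div}g>0$ along it. Tonelli's theorem and the substitution $y=\phi_t(x)$ turn the left side of (4) into
$$
\int_{\mathbb R^n\setminus\mathcal B}\psi(y)\int_0^\infty\operatorname{div}g(\phi_{-t}(y))J_{-t}(y)\,dt\,dy .
$$
The inner integral over $[0,t]$ equals $\rho(y)-\rho(\phi_{-t}(y))J_{-t}(y)\le\rho(y)$. This proves (4).

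Finally, let $\tau(x)$ be the first time at which $\phi_t(x)\in\mathcal B$. Taking for $\psi$ the indicator of $\mathbb R^n\setminus\mathcal B$ gives
$$
\int_{\mathbb R^n\setminus\mathcal B}\tau\operatorname{div}g\,dx\le\int\rho\,dx<\infty.\tag{6}
$$
By (ii), $\tau$ is finite almost everywhere. $\square$

**Remark 1.** The grid in [1] must be fine enough relative to the derivatives of the estimate and to $\|P\|$. Here, identity (1) makes the finitely many constraints sufficient on all of $\mathbb R^n$, with no condition to be checked afterwards.

### 4.2 Identifying the Dynamics by a Network Flow

Call an edge *admissible* if $\|v_e-\tilde f(z_e)\|\le b(z_e)+M\theta$. Give each edge the cost $c_e:=b(z_e)+2M\theta$. Let $(d_z)$ be non-negative supplies, supported on $\mathcal Z_\Omega$ and not all zero. The identification problem is the linear program
$$
\begin{array}{cl}
\min\limits_{w\ge0}&\sum_ec_ew_e\\
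\text{s.t.}&m_z(w)\ge d_z\quad\text{for all }z\in\mathcal Z\setminus\{0\},\\
&w_e=0\quad\text{if }e\text{ is not admissible.}
\end{array}\tag{7}
$$
Every feasible point belongs to $\mathcal W$. By *unit supplies* we mean $d_z=1$ for all $z\in\mathcal Z_\Omega$.

**Theorem 2.** *For any band, $C\theta^{-3n}\log(1/\theta)$ arithmetic operations suffice either to detect that (7) is infeasible or to find an optimal solution with at most $|\mathcal Z|$ non-zero entries. Every optimal solution satisfies $W\le|\mathcal Z|\sum_zd_z$. If the band contains some $f\in\mathcal S$, then (7) is feasible.*

*Proof.* A non-negative flow is a sum of flows along cycles and along simple paths from nodes with $m_z>0$ to nodes with $m_z<0$ [18, Ch. 3]. For a feasible $w$, all these paths end at the origin. The costs are positive, so an optimal flow has no cycles and no excess supply. It sends exactly $d_z$ from each $z$ along cheapest admissible paths. Each path has fewer than $|\mathcal Z|$ edges, which bounds $W$. Dijkstra's algorithm finds a tree of cheapest paths, or a node with $d_z>0$ that has no path, within the stated number of operations.

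Now let the band contain $f\in\mathcal S$, and let $x_0\in\Omega$. Write $x(t)=x(t;x_0)$ and $z_j:=[x(j\theta)]$. Since $x(t)\to0$, there is a first index $j_*(x_0)$ with $z_{j_*}=0$. Fix $j<j_*$. As $\|f\|\le\sqrt n$ on $\mathcal X$,
$$
\|x(t)-z_j\|\le\sqrt n\,(t-j\theta)+\sqrt n\,\theta^2/2,\qquad j\theta\le t\le(j+1)\theta.\tag{8}
$$
Let $\bar v$ be the mean of $f(x(t))$ over this interval, and let $v:=(z_{j+1}-z_j)/\theta$. By (8), $\|\bar v-f(z_j)\|\le\sqrt n\,\theta$. Rounding the two endpoints gives $\|v-\bar v\|\le\sqrt n\,\theta$. Hence
$$
\|v\|\le M,\qquad\|v-\tilde f(z_j)\|\le b(z_j)+M\theta .
$$
So either $z_{j+1}=z_j$ or $(z_j,z_{j+1})$ is an admissible edge. Every node of $\mathcal Z_\Omega$ is therefore joined to the origin by an admissible walk, and (7) is feasible. $\square$

**Remark 2.** The walk in this proof can be arbitrarily long, because $\mathcal S$ imposes no rate of convergence. The program erases its loops. For this reason, no stability constant of $f$ appears in the next theorem.

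**Theorem 3.** *Let the band contain $f\in\mathcal S$, and let $w$ be optimal for (7) with unit supplies. Put $T:=\theta^{-(4n+p+4)}$. There is a compact set $\mathcal G\supseteq\mathcal B$, forward invariant under $F=F_w$, such that*
$$
\phi_T(\mathcal G)\subseteq\mathcal B,\qquad\operatorname{vol}(\Omega\setminus\mathcal G)\le\theta^p,
$$
*and, for all $x\in\Omega\cup\mathcal G$,*
$$
\|F(x)-f(x)\|\le2b(x)+C\theta,\qquad\|\mathrm DF(x)\|\le C\Big(1+\frac{b(x)}\theta\Big)\log\frac1\theta .\tag{9}
$$

*Proof.* By Theorem 2, $1\le W\le|\mathcal Z|^2$. The total mass $W+w_0$ of $\mu$ is therefore at most $\theta^{-4n-3}$. Put $\eta:=\theta^{p+4}$ and $\mathcal U:=\{x:\rho(x)\ge\eta\}$.

*Step 1: (9) holds on $\mathcal U$.* For $x\in\mathcal U$,
$$
\mathbb P_x(\|y-x\|>\theta)\le\theta^{-4n-3}\theta^q/\eta=\theta^5.\tag{10}
$$
Thus $\mathcal U$ lies within distance $\theta$ of $\mathcal X$, and it is compact. In particular, $\|v\|$, $\|f(x)\|$ and $\|y-x\|$ are bounded by $C$.

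Suppose that $\|y-x\|\le\theta$. If $y$ lies on an edge $e$ of positive weight, then $\|z_e-x\|\le(M+1)\theta$, and admissibility gives
$$
\|v_e-f(x)\|\le2b(z_e)+M\theta+\|z_e-x\|\le2b(x)+C\theta .
$$
If $y$ is the atom, then $\|x\|\le\theta$ and $\|v-f(x)\|\le2\theta+M\theta^2$. Together with (3) and (10), this proves the first bound in (9).

Differentiating $F=\mathbb E_x[v]$ gives
$$
\mathrm DF(x)=-\mathbb P_x(\text{atom})\,I+\sigma^{-2}\,\mathbb E_x\big[(v-F(x))(y-x)^{\mathsf T}\big].
$$
When $\|y-x\|\le\theta$, the preceding estimates give $\|v-F(x)\|\le4b(x)+C\theta$. Hence
$$
\|\mathrm DF(x)\|\le1+\sigma^{-2}\big((4b(x)+C\theta)\theta+C\theta^5\big).
$$
Since $\theta^2/\sigma^2=2q\log(1/\theta)$, the second bound follows.

*Step 2: $\rho\ge\theta$ on $\Omega\cup\mathcal B$, and $\operatorname{div}g\ge1$ on $\Omega\setminus\mathcal B$.* On $\mathcal B$, we have $\rho\ge w_0\exp(-n)\ge\theta$.

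Let $x\in\Omega\setminus\mathcal B$ and $z=[x]$. Then $\|x-z\|\le\sigma<r$, so $z\ne0$ and $m_z(w)\ge1$. The edges leaving $z$ thus have total weight at least $1$. On each of them, the points with parameter $\lambda\le\sigma/(M\theta)$ are within $2\sigma$ of $x$. Therefore
$$
\rho(x)\ge\exp(-2)\,\frac{\sigma}{M\theta}\ge\theta .
$$
Moreover, Theorem 1(ii) gives $\operatorname{div}g(x)\ge\exp(-1/2)/\theta\ge1$. In particular, $\Omega\cup\mathcal B\subseteq\mathcal U$.

*Step 3: few trajectories leave $\mathcal U$.* Let $\psi:=|F^{\mathsf T}\nabla\log\rho|$ on $\{\eta\le\rho\le2\eta\}$, and $\psi:=0$ elsewhere. By Step 2, $\psi$ vanishes on $\mathcal B$. On $\mathcal U$, (10) gives
$$
\|\nabla\log\rho(x)\|=\sigma^{-2}\|\mathbb E_x[y-x]\|\le2\theta/\sigma^2 .
$$
Consequently, $\int\psi\rho\le C\eta\theta/\sigma^2\le\theta^{p+2}$.

Along a trajectory that starts in $\Omega$ and leaves $\mathcal U$, the value of $\rho$ falls from $2\eta$ to $\eta$. The integral of $\psi$ along it is therefore at least $\log2$. By (4) and Step 2, the initial states of such trajectories have volume at most $\theta^{p+2}/\log2\le\theta^{p+1}$.

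*Step 4: few trajectories are slow.* By (6) and Step 2,
$$
\int_\Omega\tau\,dx\le(W+w_0)(2\pi\sigma^2)^{n/2}\le\theta^{-4n-3}.
$$
Markov's inequality gives $\operatorname{vol}\{x\in\Omega:\tau(x)>T\}\le\theta^{p+1}$.

Define
$$
\mathcal G:=\{x:\ \phi_T(x)\in\mathcal B\text{ and }\phi_t(x)\in\mathcal U\text{ for all }t\ge0\}.
$$
This is a closed, forward invariant subset of $\mathcal U$ containing $\mathcal B$. Steps 3 and 4 give $\operatorname{vol}(\Omega\setminus\mathcal G)\le2\theta^{p+1}\le\theta^p$. $\square$

**Remark 3.** Taking $\tilde f=f$ and $b=0$ shows that the single cone $\mathcal W$ approximates all of $\mathcal S$ within $C\theta$, uniformly on $\Omega$. It can also be fitted directly to samples with $x_i\in\Omega$. The conditions $\|F_w(x_i)-y_i\|\le\varepsilon$ are the second-order cone constraints
$$
\|g(x_i)-\rho(x_i)y_i\|\le\varepsilon\rho(x_i).
$$
They are feasible in $\mathcal W$ whenever some $f\in\mathcal S$ fits the samples within $\varepsilon-C\theta$.

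### 4.3 Towards Global Asymptotic Stability

The model $F$ may have non-convergent trajectories, which fill a null set. We remove them using the flow of $F$ itself. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,r^2]$ and equal to $0$ on $[4r^2,\infty)$. With $T$ as in Theorem 3, define
$$
V(x):=\|\phi_T(x)\|^2,\qquad\hat f:=\chi(V)\,F-\big(1-\chi(V)\big)\frac{\nabla V}{\sqrt{1+\|\nabla V\|^2}}.\tag{11}
$$

**Proposition 4.** *For every $w\in\mathcal W$, the field $\hat f$ is smooth, satisfies $\|\hat f(x)\|\le M+\|x\|$, and equals $F$ on $\phi_T^{-1}(\mathcal B)$. The origin is globally asymptotically stable and locally exponentially stable for $\hat f$, with Lyapunov function $V$.*

*Proof.* The first three claims follow from (3) and (11). The map $\phi_T$ is a diffeomorphism of $\mathbb R^n$ that fixes the origin. Hence $V$ is positive definite and proper, and $\nabla V=2(\mathrm D\phi_T)^{\mathsf T}\phi_T$ vanishes only at $0$.

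A flow preserves its own vector field, that is, $\mathrm D\phi_T\,F=F\circ\phi_T$. By Theorem 1(i),
$$
\nabla V^{\mathsf T}F=2\,\phi_T^{\mathsf T}\,(F\circ\phi_T)\le-\tfrac12V\qquad\text{wherever }V\le4r^2.
$$
For $x\ne0$, each term of (11) with a non-zero coefficient therefore strictly decreases $V$. This gives global asymptotic stability. Local exponential stability holds because $\hat f=F$ on $\mathcal B$. $\square$

The complete method is as follows. Solve (7) with unit supplies. If it is feasible, return $F$ from (2) and $(\hat f,V)$ from (11). Otherwise, report infeasibility and return $F(x)=\hat f(x)=-x$ and $V(x)=\|x\|^2$.

**Theorem 5 (main result).** *Fix $n$ and $p$, and let $\theta\le\theta_0(n,p)$. The method evaluates the band at $O(\theta^{-2n})$ points and computes the parameters of the model in $O(\theta^{-3n}\log(1/\theta))$ arithmetic operations.*

*(i) For every band, $\hat f$ is smooth and the origin is globally asymptotically stable for it, with Lyapunov function $V$.*

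*(ii) If infeasibility is reported, the band contains no element of $\mathcal S$.*

*(iii) If the band contains $f\in\mathcal S$, then $\|F-f\|\le2b+C\theta$ on all of $\Omega$. Moreover, there is a compact set $\mathcal G$, forward invariant under $\hat f$, such that $\operatorname{vol}(\Omega\setminus\mathcal G)\le\theta^p$ and*
$$
\|\hat f(x)-f(x)\|\le2b(x)+C\theta\qquad\text{for all }x\in\mathcal G .
$$

*Proof.* The operation count and (ii) follow from Theorem 2. Claim (i) follows from Proposition 4, the fallback model being obviously stable. For (iii), take $\mathcal G$ from Theorem 3. Since $\phi_T(\mathcal G)\subseteq\mathcal B$, we have $\hat f=F$ on $\mathcal G$. By uniqueness of solutions, the two fields have the same forward trajectories from $\mathcal G$, and (9) applies. $\square$

**Remark 4.** The invariance of $\mathcal G$ is essential. Accuracy outside a small set would by itself say little, because a thin layer on which the model is wrong could capture every trajectory. On $\Omega\setminus\mathcal G$, we claim neither accuracy of $\hat f$ nor a polynomial bound on its derivative.

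**Remark 5.** The field $F$ has a closed form in terms of Gaussians and error functions. Evaluating $\hat f$ at a general point requires integrating $F$ and its variational equation over $[0,T]$, as for other models built on flow maps. This evaluation is not part of the operation count above.

### 4.4 Data along Trajectories

If the data come from a few trajectories, $b$ is small only near them. A model might then drift into regions where it is inaccurate. The cost in (7) controls this effect, much as pessimism does in offline reinforcement learning [19]. The next theorem bounds the error along the trajectories of the *model* by the uncertainty along the trajectories of the *true system*.

**Theorem 6.** *Let the band contain $f\in\mathcal S$. Let $x_0$ be a random point of $\Omega$ with $[x_0]\ne0$ almost surely, and let $w$ be optimal for (7) with $d_z=\mathbb P([x_0]=z)$. Put $\xi:=[x_0]+\sigma\zeta$, where $\zeta$ is an independent standard Gaussian vector. With $j_*$ as in the proof of Theorem 2,*
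$$
\mathbb E\int_0^\infty\|(F-f)(\phi_t(\xi))\|\,\mathbf 1_{\{\|\phi_t(\xi)\|>\theta\}}\,dt\ \le\ \mathbb E\int_0^{\theta j_*(x_0)}\big(2b(x(t;x_0))+6M\theta\big)\,dt .
$$

*Proof.* Let $\kappa:=(2\pi\sigma^2)^{n/2}$. The density of $\xi$ is $\kappa^{-1}\sum_zd_zk(x-z)$. By Theorem 1(ii), it is at most $(\theta/\kappa)\operatorname{div}g$ outside $\mathcal B$. Initial states in $\mathcal B$ contribute nothing, since $r\le\theta$. By (4), the left side is at most
$$
\frac\theta\kappa\int_{\|x\|>\theta}\|g-\rho f\|\,dx.\tag{12}
$$

We split $g-\rho f$ into the contributions of the edges and of the atom. For $y$ on an admissible edge $e$,
$$
\|v_e-f(x)\|\le2b(z_e)+2M\theta+\|x-y\|.
$$
Also, $\int k(x-y)\|x-y\|\,dx\le\kappa\sigma\sqrt n\le\kappa\theta$. So edge $e$ contributes at most $\kappa w_e(2b(z_e)+2M\theta+\theta)$ to the integral. The atom contributes at most
$$
w_0\int_{\|x\|>\theta}k(x)(2\|x\|+1)\,dx\le w_0\theta^{q/2}\int\sqrt{k(x)}\,(2\|x\|+1)\,dx\le C\kappa W\theta^{q/2-2}\le\kappa W\theta .
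$$
Hence (12) is at most $2\theta\sum_ec_ew_e$.

The optimal value of (7) is the expected cost of a cheapest path from $[x_0]$. It is at most the expected cost of the walk $(z_j)$ from the proof of Theorem 2, that is,
$$
\sum_ec_ew_e\le\mathbb E\sum_{j<j_*}\big(b(z_j)+2M\theta\big).
$$
By (8), $b(z_j)\le b(x(t;x_0))+M\theta$ for $j\theta\le t\le(j+1)\theta$. The claim follows. $\square$

### 4.5 The Limits of Convex Formulations

One may ask for a convex family that is as expressive as $\mathcal W$ and converges from every state, which would make the correction (11) unnecessary. We show that none exists, in the following sense. Topological obstructions to convexification in linear control design are studied in [20]. The selection argument below is that of Browder [21].

**Definition 2.** A *convex formulation* at a state $\bar x$ consists of a convex subset $\mathcal C$ of a real vector space, models $f_u$ for $u\in\mathcal C$, and a loss $\ell(u,y)$ for the sample $(\bar x,y)$, such that:

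- $u\mapsto f_u(\bar x)$ is continuous on the convex hull of every finite subset of $\mathcal C$;
- $\ell(\cdot,y)$ has convex sublevel sets, and $\ell(u,\cdot)$ is continuous;
- $\ell(u,y)\ge\|f_u(\bar x)-y\|$.

The formulation of [1] is of this type, with $u=(P,g)$, $P\succeq I$ and $\ell=\|Py-g(\bar x)\|$. So is $\mathcal W$, with $\ell=\|F_w(\bar x)-y\|$.

**Theorem 7.** *Let $n\ge2$, and let $\bar x\ne0$ be an interior point of $\Omega$. There is a constant $\gamma>0$, depending only on $n$ and $\bar x$, with the following property. If no model of a convex formulation has an equilibrium at $\bar x$, then some smooth $f\in\mathcal S$ satisfies*
$$
\ell(u,f(\bar x))\ge\gamma=\|f(\bar x)\|\qquad\text{for all }u\in\mathcal C .
$$

*Proof.* We first realize every velocity of a certain norm by a stable system. Let $\beta$ be a smooth cutoff that equals $1$ near $0$ and vanishes beyond a radius smaller than both $\|\bar x\|$ and the distance from $\bar x$ to $\partial\mathcal X$. For a skew-symmetric $S$ with $\|S\|\le\pi$, put
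$$
\Psi_S(x):=\bar x+\exp\big(\beta(\|x-\bar x\|)S\big)(x-\bar x).
$$
This is a diffeomorphism of $\mathcal X$ with inverse $\Psi_{-S}$, and it fixes $0$ and $\bar x$. Let $f^S$ be the image under $\Psi_S$ of the field $-\lambda x$. By compactness, one sufficiently small $\lambda>0$ makes every $f^S$ $1$-Lipschitz, and then $f^S\in\mathcal S$. The vectors $f^S(\bar x)=-\lambda\exp(S)\bar x$ fill the sphere $\Sigma$ of radius $\gamma:=\lambda\|\bar x\|$.

Suppose that the conclusion fails. Then the relatively open sets $\{y\in\Sigma:\ell(u,y)<\gamma\}$, for $u\in\mathcal C$, cover $\Sigma$. Choose a finite subcover, given by $u_1,\dots,u_m$, and a partition of unity $(\omega_i)$ subordinate to it. Put $u(y):=\sum_i\omega_i(y)u_i$.

Convexity of the sublevel sets gives $\ell(u(y),y)<\gamma$. Hence $\|f_{u(y)}(\bar x)-y\|<\|y\|$, and so $y^{\mathsf T}f_{u(y)}(\bar x)>0$ on $\Sigma$. Extend $u$ to the ball by $u(ty):=tu(y)+(1-t)u_1$ for $0\le t\le1$. The continuous map $y\mapsto f_{u(y)}(\bar x)$ points outward on the boundary of the ball, so it has a zero by Brouwer's theorem. The corresponding model has an equilibrium at $\bar x$, which is a contradiction. $\square$

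**Remark 6.** Within Definition 2, the conservatism of [1] therefore cannot be removed by any richer family of Lyapunov functions. By Remark 3, the theorem also shows that $\mathcal W$ contains models with spurious equilibria once $\theta$ is small. For $n\ge2$, the words "almost every" in Theorem 1 cannot be deleted.

## 5 Statistical Performance

We assess the method by its worst-case statistical error; no numerical experiments are reported. Fix $s\ge1$ and take $p=n+1$. Let $\mathcal S^s$ consist of the $f\in\mathcal S$ whose Hölder norm of order $s$ on $\mathcal X$ is at most $R$, where $R$ exceeds the norm of $x\mapsto x/2$.

The samples are $y_i=f(x_i)+\zeta_i$. The points $x_1,\dots,x_N$ form a regular grid in $\mathcal X$, and the $\zeta_i$ are independent standard Gaussian vectors. Put
$$
h:=\Big(\frac{\log N}N\Big)^{1/(2s+n)},\qquad\varepsilon_N:=h^s .
$$
Thus $\varepsilon_N$ is the optimal uniform rate for unconstrained regression [22]. In this section, constants may also depend on $s$, $R$ and $\Omega$.

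**Theorem 8.** *The following hold for all sufficiently large $N$.*

*(i) With a suitable band and resolution, the method uses a number of operations polynomial in $N$, and $\hat f$ is globally asymptotically stable for every realization of the data. For each $f\in\mathcal S^s$, with probability at least $1-1/N$,*
$$
\sup_\Omega\|F-f\|+\sup_{\mathcal G}\|\hat f-f\|+\|\hat f-f\|_{L^2(\Omega)}\le C\varepsilon_N,\qquad\operatorname{vol}(\Omega\setminus\mathcal G)\le\varepsilon_N^{n+1}.
$$

*(ii) There is $c>0$ with the following property. For every estimator $\check f$, stable or not, there is $f\in\mathcal S^s$ such that, with probability at least $1/2$, we have $\|\check f-f\|>c\,\varepsilon_N$ on a subset of $\Omega$ of volume larger than $\varepsilon_N^{n+1}$.*

*Proof.* (i) On a regular one-dimensional design with $N_1$ points, the local polynomial estimator of degree $\lceil s\rceil-1$ and bandwidth $h$ is linear in the data. Its weights reproduce polynomials of that degree, vanish beyond distance $h$, and are bounded by $C/(N_1h)$ [23, Sec. 1.6].

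Taking tensor products, we obtain $\tilde f(z)=\sum_i\omega_i(z)y_i$ with
$$
\sum_i|\omega_i(z)|\le C,\qquad\sum_i\omega_i(z)^2\le\frac C{Nh^n}=\frac{C\varepsilon_N^2}{\log N}.
$$
By Taylor's theorem, the bias is at most $C\varepsilon_N$. Take $\theta:=1/\lceil1/\varepsilon_N\rceil$, so that $|\mathcal Z|\le CN^n$. The Gaussian tail bound and a union bound over $\mathcal Z$ show that, for a large constant $C_0$, the band with $b\equiv C_0\varepsilon_N$ contains $f$ with probability at least $1-1/N$.

Theorem 5 now gives every claim except the $L^2$ bound. That bound follows because $\|\hat f-f\|\le C$ on $\Omega\setminus\mathcal G$, a set of volume at most $\varepsilon_N^2$.

(ii) We place the classical bump construction inside $\mathcal S^s$. Choose a closed cube in the interior of $\Omega$ that avoids the origin. It contains $K\ge c_0h^{-n}$ disjoint balls of radius $h$, with centers $\bar x_j$. Let $\psi$ be a smooth function with values in $[0,1]$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. For a fixed unit vector $v$, set
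$$
f_j(x):=-\tfrac12x+c_1h^s\,\psi\big((x-\bar x_j)/h\big)\,v .
$$
For small $c_1$, each $f_j$ is $1$-Lipschitz and has Hölder norm at most $R$. It equals $-x/2$ near $\partial\mathcal X$ and near $0$, and it satisfies $x^{\mathsf T}f_j(x)<0$ for $x\ne0$. Hence $f_j\in\mathcal S^s$.

The Kullback–Leibler divergence of the law of the data under $f_j$ from their law under $-x/2$ is at most $Cc_1^2h^{2s}Nh^n=Cc_1^2\log N$. For small $c_1$, this is below $\frac14\log K$. By Fano's inequality, every rule for recovering $j$ fails with probability at least $1/2$ under some $f_j$.

Two distinct $f_j$ differ by $c_1\varepsilon_N$ on a ball of radius $h/2$, whose volume exceeds $2\varepsilon_N^{n+1}$ for large $N$. Thus at most one $f_j$ can be within $c_1\varepsilon_N/3$ of $\check f$ on $\Omega$ outside a set of volume $\varepsilon_N^{n+1}$. Selecting this index, when it exists, is a rule for recovering $j$. This proves (ii) with $c=c_1/3$. $\square$

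## 6 Conclusion

For Lipschitz systems whose trajectories from $\Omega$ stay in a known box, knowledge of the ROA can be enforced without a Lyapunov template and without any quantitative stability assumption. One network flow problem gives a model that is accurate on all of $\Omega$ and converges from almost every state. For $n\ge2$, no convex formulation in the sense of Definition 2 can combine this generality with convergence from every state. An explicit correction provides global asymptotic stability, and it changes the trajectories of only an arbitrarily small volume of initial states in $\Omega$. Outside that set, the stable model attains the minimax rate for Hölder systems on regular designs.

The method controls pointwise error; it does not minimize the kernel-norm regularized objective of [1]. Its cost is polynomial in the resolution, but exponential in the state dimension.
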